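# Optimal Sequential Teaching Is Convex in Three Dimensions and NP-Hard in Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Lessard, Zhang and Zhu showed that a least-squares gradient flow can be taught in minimum time without leaving a plane. They searched for shortest discrete training sequences by solving a nonconvex program in that plane. We ask what a discrete teacher gains by leaving it. The main gain is convexity. In dimension three or more, optimal teaching of gradient descent with any stepsize schedule is exactly a semidefinite program. In dimension two, the same problem is NP-hard. The convex formulation holds for every linear first-order learner that stores $k$ vectors, in dimension at least $k+2$, and extends to the logistic and hinge losses. For time-invariant learners such as heavy ball and Nesterov's method, we also find the asymptotically exact number of examples needed to teach a distant target. It drops from quadratic to logarithmic in the target's norm at the circle-criterion threshold. Below the threshold, helices are asymptotically optimal, and planar teaching loses a factor of at most $\pi^2/8$. This constant is sharp.

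## 1 INTRODUCTION

A sequential teacher knows a learner's update rule and its initial model $w_0\in\mathbb R^n$, and wants to bring it to a target $w_\star$ with as few examples as possible. The standard case is gradient descent on the squared loss with bounded examples:

$$w_{t+1}=w_t+\eta_tg_t,\qquad g_t=(y_t-w_t^\top x_t)x_t,\qquad \|x_t\|\le1,\quad |y_t|\le1. \tag{1}$$

General bounds $R_x,R_y$ reduce to these by rescaling, which multiplies $\eta_t$ by $R_x^2$.

Liu et al. (2017) analyzed a greedy teacher for this learner. Lessard, Zhang and Zhu (2019) cast the task as time-optimal control and found much shorter sequences. They proved that in the gradient flow limit some optimal trajectory lies in a plane containing $w_0$ and $w_\star$. For the discrete learner, they restricted (1) to that plane and called a local nonlinear solver. Later work on online poisoning also uses local solvers or reinforcement learning (Zhang et al., 2019). To our knowledge, no efficient method with a guarantee of global optimality was known for (1).

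Is the plane the right place to look when the steps are discrete? Take $\eta_t=1$, $w_0=(1,0,0)$ and $w_\star=(1,1,1)$. The inputs $(0,1,0)$ and $(0,0,1)$, both with label $1$, teach the target in two steps. No planar sequence does. Indeed, Section 4 shows that a step raises $\|w\|^2$ by at most $1$, with equality only for a unit step perpendicular to $w$. Two such steps in a plane turn the model by $45^\circ\pm35.3^\circ$, whereas the target is $54.7^\circ$ away.

In the plane, each of these steps requires a choice between left and right. In space, the two choices are joined by a circle. This difference turns out to decide the complexity of the problem.

### 1.1 Main Contributions

1. Optimal teaching is an explicit convex program for gradient descent in dimension $n\ge3$, and for every linear learner with $k$ registers in dimension $n\ge k+2$. Neither a small stepsize nor a continuous limit is needed (Section 3).

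2. For gradient descent with a stepsize schedule, teaching is NP-hard in dimension two and polynomial in every other dimension. For a constant stepsize in $(0,2)$, the worst-case cost of staying in the plane is exactly one example (Section 4).

3. For time-invariant learners, we determine the leading term of the teaching length on both sides of a phase transition. In the quadratic phase, the worst-case cost of the plane is a factor of $\pi^2/8$ (Section 5).

Section 2 defines the learners and reviews the ideas we borrow. Longer proofs are in the appendix.

## 2 LINEAR LEARNERS

A *linear learner with $k$ registers* has a state $Z_t\in\mathbb R^{n\times k}$ and obeys

$$Z_0=w_0a^\top,\qquad w_t=Z_tc_t,\qquad Z_{t+1}=Z_tA_t+g_tb_t^\top, \tag{2}$$

with $g_t$ as in (1). After $T$ examples it reports $\hat w_T=Z_Td_T$. The matrices $A_t\in\mathbb R^{k\times k}$ and vectors $a,b_t,c_t,d_t\in\mathbb R^k$ are fixed in advance, with $a^\top c_0=1$.

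Gradient descent has $k=1$, with or without weight decay. Heavy ball, Nesterov's method and averaged gradient descent have $k=2$. Unrolling (2) gives known scalars such that

$$w_t=\alpha_tw_0+\sum_{s<t}h_{ts}g_s,\qquad \hat w_T=\hat\alpha w_0+\sum_{s<T}\hat h_sg_s.$$

Let $E_T$ be the minimum of $\|\hat w_T-w_\star\|$ over training sequences of length $T$. The *teaching length* $T_\star$ is the least $T$ with $E_T=0$.

For complexity statements we use the following problem, called TEACH. Its input consists of the learner's coefficients for $T$ steps, the vectors $w_0,w_\star$, and a tolerance $\epsilon>0$, all rational and written in binary. The task is to distinguish $E_T=0$ from $E_T>\epsilon$.

### 2.1 Gram Matrix Methods

Performance estimation analyzes a first-order method by optimizing over the Gram matrix of its iterates and gradients (Drori and Teboulle, 2014; Taylor et al., 2017). The standard exactness guarantee requires a dimension that grows with the number of steps. We use the same change of variables.

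To reach a fixed dimension, we use the gluing argument behind chordal matrix completion and treewidth bounds on Gram dimension (Grone et al., 1984; Laurent and Varvitsiotis, 2014). The new observation that makes these tools apply is that the examples can be eliminated from (1), leaving a constraint that is convex in the Gram matrix.

### 2.2 Linkages

Folding a chain of rigid links along a line is NP-hard, by reduction from PARTITION (Saxe, 1979; Hopcroft et al., 1985). Our reduction follows this pattern. A teacher's steps have no prescribed length, so the rigidity has to come from the target.

### 2.3 Frequency-Domain Methods

First-order methods can be analyzed as linear systems in feedback with a sector-bounded nonlinearity (Lessard et al., 2016). The circle criterion then gives a stability region, computed for heavy ball by Ugrinovskii et al. (2022). Rotating and spiraling trajectories are known worst cases in such analyses (Van Scoy and Lessard, 2019; Hernanz, 2026).

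The threshold in Section 5 is this classical one, and our argument above the threshold adapts these ideas. Below it, growth is driven by the bounded labels, and a different construction is needed.

## 3 TEACHING AS A CONVEX PROGRAM

We first describe the updates a teacher can produce. For $\rho\ge0$, define

$$\psi(\rho)=\max_{e\ge\rho}\,(e-e^2)=\tfrac14-\left(\rho-\tfrac12\right)_+^2 .$$

We will repeatedly use

$$\rho-\rho^2\le\psi(\rho)\le\tfrac14+\rho-\rho^2. \tag{3}$$

**Proposition 1.** *A vector $g$ equals $(y-w^\top x)x$ for some $\|x\|\le1$ and $|y|\le1$ if and only if*

$$w^\top g\le\psi(\|g\|). \tag{4}$$

*Proof.* Given an example, put $e=y-w^\top x$. Then $\|g\|\le|e|$ and $w^\top g=e(y-e)\le|e|-e^2$, which proves (4).

Conversely, assume (4) and put $e=\frac12+\sqrt{\frac14-w^\top g}$. Then $e\ge\|g\|$ and $w^\top g=e-e^2$. The example $x=g/e$, $y=1$ has residual $e$ and produces $g$. ∎

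Call a sequence $(g_t)$ *admissible* if (4) holds at every step. The function $q\mapsto\psi(\sqrt q)$ equals $\frac14$ for $q\le\frac14$ and $\sqrt q-q$ afterward, so it is concave. Hence (4) is a convex constraint on the two inner products $w^\top g$ and $g^\top g$.

Let $P\in\mathbb R^{n\times T}$ have columns $p_t$, let $Q$ be a symmetric $T\times T$ matrix, and put $\Delta=\hat\alpha w_0-w_\star$. Consider

$$\begin{aligned}
\min_{P,Q}\quad&\|\Delta\|^2+2\Delta^\top P\hat h+\hat h^\top Q\hat h\\
\text{s.t.}\quad&Q\succeq P^\top P,\\
&\alpha_tw_0^\top p_t+\sum_{s<t}h_{ts}Q_{st}\le\psi\big(\sqrt{Q_{tt}}\big),\qquad 0\le t<T.
\end{aligned}\tag{5}$$

This is a semidefinite program. The first constraint is a Schur complement. In the second, the right side can be replaced by $e_t-q_t$, with new variables satisfying $q_t\ge Q_{tt}$ and $q_t\ge e_t^2$.

The teaching problem is (5) with the additional requirement $Q=P^\top P$. The next lemma lets us drop that requirement.

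**Lemma 2 (Folding).** *Let $V$ be a subspace of dimension $k+2$ containing $w_0$ and $w_\star$. For every admissible sequence, there is an admissible sequence in $V$ with the same length and the same terminal error.*

*Proof.* We construct states $Z_t'$ with columns in $V$ such that $(w_0,Z'_t)$ and $(w_0,Z_t)$ have the same Gram matrix. Start with $Z_0'=Z_0$.

At time $t$, equality of the Gram matrices gives a linear isometry that fixes $w_0$ and sends $Z_t$ to $Z'_t$. Since $\operatorname{span}(w_0,Z_t,g_t)$ has dimension at most $k+2$, this map extends to an isometry $U_t$ from that span into $V$. Set $g'_t=U_tg_t$. Condition (4) is preserved, and (2) gives $Z'_{t+1}=U_tZ_{t+1}$. This completes the induction.

At time $T$, the pairs $(w_0,\hat w_T)$ and $(w_0,\hat w'_T)$ have the same Gram matrix. Since $\dim V\ge3$, the corresponding isometry extends to $w_\star$, with some image $w'_\star\in V$. Finally, apply to the whole new sequence an orthogonal map of $V$ that fixes $w_0$ and sends $w'_\star$ to $w_\star$. ∎

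**Theorem 3.** *If $n\ge k+2$, the optimal value of (5) is $E_T^2$. Every optimal solution yields an optimal training sequence in any prescribed $(k+2)$-dimensional subspace containing $w_0$ and $w_\star$. On these instances, TEACH is solvable in polynomial time.*

*Proof.* An admissible sequence gives a feasible point $p_t=g_t$, $Q=P^\top P$, whose objective is its squared error.

Conversely, let $(P,Q)$ be feasible and factor $Q-P^\top P=N^\top N$ with $N\in\mathbb R^{T\times T}$. The columns of $\binom{P}{N}$ form an admissible sequence in $\mathbb R^{n+T}\supset\mathbb R^n$, with squared error equal to the objective. Lemma 2 folds it into the prescribed subspace of $\mathbb R^n$. Proposition 1 then supplies the examples.

For the running time, we use the ellipsoid method (Grötschel et al., 1988). It optimizes a linear function over a convex body in time polynomial in the input size and the number of accuracy bits. It requires a polynomial-time membership test, together with inner and outer balls of polynomial bit size.

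Membership in (5) is an exact rational computation. The feasible set contains a ball of radius $2^{-\mathrm{poly}}$ about $(0,I/8)$. It lies in a ball of radius $2^{\mathrm{poly}}$, because each feasible point comes from a sequence with $\|g_t\|\le1+\|w_t\|$. So $E_T^2$ can be computed to within $\epsilon^2/3$ in polynomial time. ∎

Thus $T_\star$ is the first $T$ for which (5) has value zero. Three dimensions suffice for gradient descent and four for momentum, however long the sequence is. No fixed dimension suffices for all learners.

**Proposition 4.** *For every $k\ge3$, there are a learner with $k$ registers, a task in $\mathbb R^k$ and a length $T$ such that the target can be reached in $T$ steps, but not by $T$ steps within a proper subspace.*

The proof is in the appendix.

**Other losses.** The exact convex formulation needs only that the producible updates are described by a convex condition on $(w^\top g,\|g\|^2)$. For the hinge loss with labels $\pm1$, updating when the margin is at most $1$, the condition is $\|g\|^2\le1$ and $w^\top g\le1$.

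For logistic regression, absorb the label into $x$. Then $g=ex$ with $e=1/(1+\exp(w^\top x))$, so
$$w^\top g=\phi(e):=e\log\frac{1-e}{e}.$$
The function $\phi$ is concave and tends to $-\infty$ at $1$. As in Proposition 1, $g$ is producible exactly when $\|g\|<1$ and $w^\top g\le\max_{e\ge\|g\|}\phi(e)$. This bound is concave in $\|g\|^2$, because
$$e\phi''(e)-\phi'(e)=\log\frac e{1-e}-\frac e{(1-e)^2}<0.$$
Teaching with either loss is therefore an exact convex program when $n\ge k+2$.

## 4 TEACHING GRADIENT DESCENT: THE COST OF THE PLANE

Consider one step of (1) with $0<\eta<2$, and put $\ell=\eta/(2-\eta)$. Call $d=\|w'-w\|$ the *length* of the step $w\to w'$ and $\|w'\|^2-\|w\|^2$ its *gain*. The gain equals $2\eta w^\top g+d^2$. By Proposition 1, the step is possible exactly when its gain is at most

$$\Psi(d)=\begin{cases}\eta/2+d^2,&d\le\eta/2,\\ \ell-(d-\ell)^2/\ell,&d\ge\eta/2.\end{cases}\tag{6}$$

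The function $\Psi$ is positive and increasing on $[0,\ell]$ and decreasing afterward. Its maximum is $\Psi(\ell)=\ell$.

A target that requires the maximum gain at every step therefore fixes the length of every step. The trajectory becomes a chain of rigid links, and a planar teacher can only choose which way each link turns.

**Theorem 5.** *For gradient descent with a positive stepsize schedule, TEACH is solvable in polynomial time when $n=1$ or $n\ge3$. It is NP-hard when $n=2$, even for nonincreasing stepsizes in $(0,1)$ and a target that is a positive multiple of $w_0$.*

With a constant stepsize, we can say exactly how much the planar restriction loses. Let $T_{\rm pl}$ be the teaching length within a plane containing $w_0$ and $w_\star$.

**Theorem 6.** *Let $n\ge3$ and $\eta_t=\eta\in(0,2)$. Every task satisfies*
$$T_\star\le T_{\rm pl}\le T_\star+1.$$
*For every such $\eta$ and every $T\ge2$, there are an initial model and a nonempty open set of targets with $T_\star=T$ and $T_{\rm pl}=T+1$.*

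Both theorems are proved in the appendix. Theorem 6 shows that the planarity theorem for gradient flow fails for the discrete learner at every stepsize in $(0,2)$, however small. It also shows that the planar program of Lessard et al. (2019), if solved globally, is off by at most one example.

## 5 TEACHING WITH MOMENTUM: HELICES AND SPIRALS

We now consider time-invariant learners started at the origin:

$$w_t=\sum_{j=1}^th_jg_{t-j},\qquad h_j\to h>0\ \text{geometrically}.$$

If the learner receives only null examples from time $t$ on, it settles at
$$m_t=h\sum_{s<t}g_s.$$
We take $m_T$ as its reported model, so merely passing through the target does not count. For gradient descent, $m_t=w_t$.

By symmetry, the teaching length depends only on $n$ and $R=\|w_\star\|$. Denote it by $T_n(R)$. The norms reachable in $T$ steps form an interval containing zero, so it suffices to achieve $\|m_T\|\ge R$.

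The transfer function $G(z)=\sum_{j\ge1}h_jz^{-j}$ is analytic for $|z|>1$. It extends continuously to the unit circle except at $1$, and there $-\operatorname{Re}G(e^{i\omega})$ equals

$$K(\omega)=\frac h2+\sum_{j\ge1}(h-h_j)\cos j\omega .$$

Put $\mu=\max_\omega K(\omega)$, which is at least $h/2$.

| Learner | $h_j$ | $h$ | $\mu$ |
|---|---|---|---|
| Gradient descent | $\eta$ | $\eta$ | $\eta/2$ |
| Heavy ball, momentum $\beta$ | $h(1-\beta^j)$ | $\frac{\eta}{1-\beta}$ | $\frac{\eta(1+\beta)}{2(1-\beta)^2}$ |
| Nesterov, momentum $\beta$ | $h(1-\beta^{j+1})$ | $\frac{\eta}{1-\beta}$ | $\frac{\eta(1-\beta+2\beta^2)}{2(1-\beta)^2}$ |
| Delayed extrapolation | $0,2\eta,\eta,\eta,\dots$ | $\eta$ | $13\eta/8$ |

The last learner is $w_{t+1}=w_t+\eta(2g_{t-1}-g_{t-2})$. It receives each gradient one step late and compensates by linear extrapolation.

**An energy identity.** Expanding the square gives

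$$\frac{\|m_{t+1}\|^2-\|m_t\|^2}{2h}=w_t^\top g_t+\frac h2\|g_t\|^2+\sum_{s<t}(h-h_{t-s})g_s^\top g_t. \tag{7}$$

For a finitely supported sequence $g$ and a real even function $F$ with Fourier coefficients $F_j$, write
$$\langle g,Fg\rangle=\sum_{s,t}F_{t-s}\,g_s^\top g_t=\frac1{2\pi}\int_{-\pi}^{\pi}F(\omega)\Big\|\sum_tg_te^{it\omega}\Big\|^2d\omega.$$
Summing (7), we obtain for every sequence, admissible or not,

$$\frac{\|m_T\|^2}{2h}=\sum_{t<T}w_t^\top g_t+\langle g,Kg\rangle. \tag{8}$$

For an admissible sequence, the first term is at most $T/4$. This corresponds to the speed limit in Regime IV of Lessard et al. (2019). The second term has no counterpart in gradient flow. It rewards oscillation at a frequency where $K$ is large.

**Theorem 7.** *As $R\to\infty$, the following hold.*

*(a) If $\mu<1$ and $n\ge3$, then*
$$T_n(R)=(1+o(1))\,\frac{2(1-\mu)}{h}\,R^2.$$
*The bound $T_n(R)\ge2(1-\mu)R^2/h$ holds for every $n$ and $R$.*

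*(b) If $\mu>1$ and $n\ge2$, then*
$$T_n(R)=(1+o(1))\,\frac{\log R}{\log r_\star},\qquad r_\star=\sup\{|z|:\ |z|>1,\ \operatorname{Re}G(z)<-1\}.$$

In (a), our teacher moves the model along a helix whose axis is parallel to the target. In (b), it uses a logarithmic spiral.

The transition occurs at ordinary parameter values. At $\eta=0.01$, gradient descent needs asymptotically $199R^2$ examples. Heavy ball needs $R^2$ examples at $\beta=0.9$, and only $\Theta(\log R)$ at $\beta=0.91$.

A planar teacher has just one direction in which to oscillate. It generally cannot keep both the size of its updates and their frequency optimal.

**Theorem 8.** *If $\mu<1$, then*
$$\limsup_{R\to\infty}\frac{T_2(R)}{T_3(R)}\le\frac{\pi^2}{8}.$$
*The constant is sharp: for delayed extrapolation, $\liminf_{R\to\infty}T_2(R)/T_3(R)$ tends to $\pi^2/8$ as $\eta\uparrow8/13$. If $K(0)=\mu$, as for the first three learners in the table, the ratio tends to $1$.*

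The number $8/\pi^2$ is the fraction of a square wave's energy at its fundamental frequency. The comparison of signs with unit vectors resembles the one in Nesterov's $\pi/2$ theorem (Nesterov, 1998). Theorems 7 and 8 are proved in the appendix.

## 6 CONCLUDING REMARKS

For gradient descent, one extra dimension turns an NP-hard teaching problem into a convex one. With $k+2$ dimensions the same formulation handles momentum, averaging and classification losses. Read as a statement about poisoning, (5) gives the exact reach of an attacker who controls $T$ consecutive bounded examples.

Several questions remain open. Our hardness proof uses varying stepsizes and an exponentially small tolerance, so it does not settle the planar problem with a constant stepsize. The worst-case dimension needed for $k\ge2$ registers is determined only to within two. Finally, Theorem 7 omits the critical case $\mu=1$.

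## Appendix

### Proof of Proposition 4

Let $d=k-1$ and $T=d^2$. Let $u_0,\dots,u_{T-1}\in\mathbb R^d$ list the unit vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$ for $i<j$. They satisfy $\sum_tu_tu_t^\top=dI$.

The learner stores the $k$ columns of
$$m_t=w_0+\frac1d\sum_{s<t}g_s,\qquad L_t=\frac1d\sum_{s<t}g_su_s^\top.$$
It uses $w_t=m_t-L_tu_t$ and reports $m_T$. Each step increases $\|m_t\|^2-\|L_t\|_F^2$ by $\frac2dw_t^\top g_t$. Also,
$$\sum_t\|g_t-L_Tu_t\|^2=\sum_t\|g_t\|^2-d\|L_T\|_F^2.$$
Therefore

$$d\big(\|m_T\|^2-\|w_0\|^2\big)=\sum_{t<T}\big(2w_t^\top g_t+\|g_t\|^2-\|g_t-L_Tu_t\|^2\big). \tag{9}$$

For an admissible sequence each summand is at most $1$, since $2\psi(\rho)+\rho^2\le1$, with equality only at $\rho=1$.

Take $w_0=M\mathbf e_k$ and $g_t=u_t+\xi_t\mathbf e_k$ with $\xi_t=O(1/M)$. Then $w_t^\top g_t=M\xi_t+\gamma_t+O(M^{-2})$ for constants $\gamma_t$, and $\psi(\|g_t\|)=O(M^{-2})$. The choice $\xi_t=-(\gamma_t+1/M)/M$ is admissible for large $M$, and it makes (9) tend to $T$. Let $w_\star$ be the resulting output.

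Suppose that for arbitrarily large $M$ this target is reached in $T$ steps within a $d$-dimensional subspace $V\ni w_0$. Rotations fixing $\mathbf e_k$ preserve admissibility and (9), so we may take $V$ independent of $M$. Every summand of (9) tends to $1$. Hence
$$\|g_t\|\to1,\qquad g_t-L_Tu_t\to0,\qquad w_t^\top g_t\to0.$$
Since $w_t=M\mathbf e_k+O(1)$, we also have $\mathbf e_k^\top g_t\to0$.

A subsequential limit $L$ of $L_T$ satisfies $\|Lu_t\|=1$ for all $t$, which forces $L^\top L=I_d$. But its range lies in $V\cap\mathbf e_k^\perp$, which has dimension $d-1$. This is a contradiction. ∎

### Proof of Theorem 5

**The polynomial cases.** Theorem 3 covers $n\ge3$. For $n=1$, the set reachable at each time is a compact interval. The update is affine in $w$, so the next endpoints are the extreme values of $w+\eta_t(x-wx^2)$, with $|x|\le1$ and $w$ a current endpoint. This recursion is piecewise rational and $(1+\eta_t)$-Lipschitz, so polynomially many bits of precision suffice.

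**Two estimates.** For $\ell\le1$,

$$\ell-\Psi(d)\ge\tfrac12(d-\ell)^2\quad(d\ge0),\qquad \ell-\Psi(d)\le\ell^2-d^2\quad(0\le d\le\ell). \tag{10}$$

To see this, note that $\eta/2=\ell/(1+\ell)$. For $d\le\eta/2$, both claims follow from
$$\ell-\Psi(d)=\frac{\ell^2}{1+\ell}-d^2\ge\frac{\ell(\ell-d)}{1+\ell}.$$
For $d\ge\eta/2$, the first claim is immediate from (6), and the second follows from $\ell-d\le\ell^2$.

Next, a step of length $d$ and gain $c$ between norms $r$ and $r'$ turns the model by an angle $\theta\in[0,\pi]$ with
$$4rr'\sin^2(\theta/2)=d^2-\frac{c^2}{(r+r')^2}.$$
If $r,r'=1+O(\varepsilon^2)$, $d=O(\varepsilon^2)$ and $|c|\le\frac32d$, then

$$\theta=(1+O(\varepsilon^2))\sqrt{d^2-c^2/4}. \tag{11}$$

All implied constants in this proof are absolute.

**The reduction.** PARTITION asks whether given positive integers $a_0\ge\dots\ge a_{T-1}$ admit signs $\sigma_t=\pm1$ with $\sum_t\sigma_ta_t=0$. It is NP-complete (Karp, 1972).

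Put $A=\sum_ta_t$ and $\varepsilon=1/(CA^4)$, where $C$ is a sufficiently large absolute integer. Define

$$w_0=(1,0),\qquad w_\star=(1+\varepsilon^2,0),$$
$$c_t=(2\varepsilon^2+\varepsilon^4)\frac{a_t}A,\qquad \ell_t=\frac{c_t}{1-12\varepsilon^3},\qquad \eta_t=\frac{2\ell_t}{1+\ell_t}.$$

The tolerance is $\varepsilon^5$. These data have polynomial size, and the stepsizes are nonincreasing and lie in $(0,1)$. The sum $L=\sum_t\ell_t$ lies in $[2\varepsilon^2,3\varepsilon^2]$, and $\ell_t=La_t/A$.

**A partition gives $E_T=0$.** Let $\sum_t\sigma_ta_t=0$. For $\tau\in[-\varepsilon,\varepsilon]$, consider the planar path whose step $t$ has gain $c_t$, turning direction $\sigma_t$, and length
$$d_t=(1-\varepsilon+\sigma_t\tau)\ell_t.$$
Such steps exist, because $d_t$ lies between the difference and the sum of the two norms. They are admissible, because (10) gives
$$\ell_t-\Psi(d_t)\le4\varepsilon\ell_t^2\le12\varepsilon^3\ell_t=\ell_t-c_t.$$
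The final norm is exactly $\|w_\star\|$.

Put $f(\tau)=\sqrt{(1-\varepsilon+\tau)^2-1/4}$, so that $f'\ge1$. By (11), the total signed angle is
$$\tfrac L2\big(f(\tau)-f(-\tau)\big)+O(\varepsilon^2L).$$
This angle is continuous in $\tau$, positive at $\tau=\varepsilon$ and negative at $\tau=-\varepsilon$. Where it vanishes, $w_T=w_\star$.

**A small error gives a partition.** Suppose a planar sequence has $\|w_T-w_\star\|\le\varepsilon^5$. Denote its gains by $c_t'$, its step lengths by $d_t$ and its turning directions by $\sigma_t$. Then
$$\sum_t(\ell_t-c'_t)=L-(\|w_T\|^2-1)=O(\varepsilon^5).$$
By (10), each summand is at least $\frac12(d_t-\ell_t)^2\ge0$. Since $\ell_t\ge\varepsilon^2/A$, both $c_t'$ and $d_t$ equal $\ell_t(1+O(A\sqrt\varepsilon))$. All norms along the path are therefore $1+O(\varepsilon^2)$, and (11) gives
$$\theta_t=\tfrac{\sqrt3}2\,\ell_t\big(1+O(A\sqrt\varepsilon)\big).$$

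The sum $\sum_t\theta_t$ is $O(\varepsilon^2)$, so the path cannot wind around the origin. The terminal condition thus gives $\sum_t\sigma_t\theta_t=O(\varepsilon^5)$. Multiplying by $A/L$, we obtain
$$\Big|\sum_t\sigma_ta_t\Big|=O(A^2\sqrt\varepsilon)=O(C^{-1/2})<1.$$
The left side is an integer, so it is zero. ∎

### Proof of Theorem 6

**One extra step suffices.** Take an optimal trajectory of length $T_\star\ge1$. Let $r_t=\|w_t\|$, and let $\theta_t\in[0,\pi]$ be the angle between $w_t$ and $w_{t+1}$, assigning an arbitrary direction to any zero iterate. The angle $\Theta$ between $w_0$ and $w_\star$ is at most $\sum_t\theta_t$. Hence, for some index $j$ and some $\varphi\in[-\theta_j,\theta_j]$,
$$\Theta=\sum_{t<j}\theta_t+\varphi-\sum_{t>j}\theta_t.$$

Admissibility of a step depends only on $(r_t,r_{t+1},\theta_t)$. We can therefore copy the steps before $j$ into the plane counterclockwise, and those after $j$ clockwise. It remains to pass from norm $r_j$ to norm $r_{j+1}$, turning by $\varphi$, in at most two steps. By reflection, assume $\varphi\ge0$.

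Let $d(\theta)$ be the distance between points with these norms at angle $\theta$. It is nondecreasing in $\theta$. If $d(\varphi)\ge\ell$, then $\Psi(d(\varphi))\ge\Psi(d(\theta_j))$ and one step suffices.

Otherwise, let $\theta$ be the largest angle in $[\varphi,\theta_j]$ with $d(\theta)\le\ell$. Either $\theta=\theta_j$ or $d(\theta)=\ell$, so the step with angle $\theta$ is admissible. At the smaller of the two norms, insert a step of gain zero that turns by $\varphi-\theta$. Its length is at most
$$2\min(r_j,r_{j+1})\sin(\theta/2)\le d(\theta)\le\ell,$$
so it is admissible too.

**The extra step can be necessary.** Take $\|w_0\|\ge1+\ell$. A step has gain $\ell$ exactly when $w'=w+\ell u$ with $\|u\|=1$ and $w^\top u=(1-\ell)/2$. When $\|w\|\ge1+\ell$, there are two such $u$ in a plane containing $w$, and a circle of them in three dimensions.

Reaching the sphere $\|w\|^2=\|w_0\|^2+T\ell$ in $T$ steps requires gain $\ell$ at every step. Planar trajectories therefore produce only finitely many values of $w_0^\top w_T$ on this sphere. In three dimensions, choose $T-1$ such steps with $w_{T-1}$ not parallel to $w_0$. The last step then produces a nondegenerate interval of values. So some resulting target $w_\star$ has $T_{\rm pl}>T$.

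The set of targets with $T_{\rm pl}\le T$ is compact. By (4), the set reachable from $w_{T-1}$ in one step is convex and has nonempty interior, so $w_\star$ is a limit of its interior points. This gives a nonempty open set of targets with $T_\star\le T<T_{\rm pl}$. The first part of the proof forces $T_\star=T$ and $T_{\rm pl}=T+1$. ∎

### Proof of Theorem 7

The following lemma converts a sideways oscillation into progress toward the target.

**Lemma 9.** *Let $(u_t)_{t\ge0}\subset\mathbb R^{n-1}$ have bounded partial sums, and let $u^N$ be its restriction to $0\le t<N$. If*
$$\liminf_{N\to\infty}\frac1N\Big(\sum_{t<N}\psi(\|u_t\|)+\langle u^N,Ku^N\rangle\Big)\ge\Gamma>0,$$
*then $\limsup_{R\to\infty}T_n(R)/R^2\le1/(2h\Gamma)$.*

*Proof.* Fix $0<\delta<\Gamma/2$ and put
$$v_t=\sum_{s<t}h_{t-s}u_s,\qquad b_t=\psi(\|u_t\|)-v_t^\top u_t-\delta.$$
The sequences $u_t$, $v_t$ and $b_t$ are bounded. Applying (8) to $u^N$ gives a constant $B$ with
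$$\sum_{t<N}b_t\ge(\Gamma-2\delta)N-B\quad\text{for all }N.$$

Let $M$ be large and independent of $R$. First apply $g=\mathbf e_n/(5M)$ until $\mathbf e_n^\top m\ge M$. Throughout this phase $\|w-m\|=O(1/M)$. Hence $w^\top g\le\frac15+O(M^{-2})\le\frac14$, and the steps are admissible.

Now restart the clock, write $a_t=\mathbf e_n^\top m_t$, and apply
$$g_t=u_t+\frac{b_t}{a_t}\,\mathbf e_n.$$
Then $a_{t+1}=a_t+hb_t/a_t$, so $a_{t+1}^2\ge a_t^2+2hb_t$. For large $M$, induction gives
$$a_t\ge M/2,\qquad a_t^2\ge M^2+2h\big((\Gamma-2\delta)t-B\big).$$

In both phases, the last coordinate of every update is $O(1/M)$. Thus $\mathbf e_n^\top w_t=a_t+O(1/M)$ uniformly in $t$, and
$$w_t^\top g_t=v_t^\top u_t+b_t+O(M^{-2})=\psi(\|g_t\|)-\delta+O(1/M).$$
The sequence is therefore admissible for large $M$. It reaches norm $R$ within $R^2/(2h(\Gamma-2\delta))+O(1)$ steps. Let $\delta\to0$. ∎

**Part (a).** By (4), (8) and the definition of $\psi$,
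$$\frac{R^2}{2h}\le\sum_{t<T}\big(\psi(\|g_t\|)+\mu\|g_t\|^2\big)\le T\max_{e\ge0}\big(e-(1-\mu)e^2\big)=\frac T{4(1-\mu)}.$$
This is the lower bound.

For the upper bound, take $u_t=\rho(\cos\omega t,\sin\omega t)$ with $\omega\notin2\pi\mathbb Z$ and $\rho=1/(2(1-K(\omega)))$. Its partial sums are bounded, and $\langle u^N,Ku^N\rangle/N\to\rho^2K(\omega)$. By (3), Lemma 9 applies with $\Gamma=1/(4(1-K(\omega)))$. Let $K(\omega)\to\mu$.

**Part (b).** Since $\mu>1$ and $G(z)\to0$ as $z\to\infty$, we have $1<r_\star<\infty$.

Choose $z$ with $|z|>1$ and $\operatorname{Re}G(z)<-1$. Identify a plane with $\mathbb C$ and set $g_t=\zeta z^t$ with $\zeta>0$. Then
$$w_t^\top g_t=\|g_t\|^2\operatorname{Re}\sum_{j=1}^th_jz^{-j}.$$
Beyond a time independent of $\zeta$, this is at most $-\|g_t\|^2\le\psi(\|g_t\|)$. Taking $\zeta$ small makes the finitely many earlier steps admissible as well. Since $\|m_T\|=h\zeta|z^T-1|/|z-1|$, letting $|z|\to r_\star$ proves the upper bound.

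For the lower bound, fix $r>r_\star$. The harmonic function $\operatorname{Re}G$ is nonconstant and at least $-1$ on $|z|>r_\star$. By the minimum principle, it is at least $c-1$ on $|z|=r$, for some $c>0$.

For an admissible sequence, put $S=\sum_{t<T}r^{-2t}\|g_t\|^2$. Parseval's identity applied to $r^{-t}g_t$, followed by (3), (4) and Cauchy–Schwarz, gives
$$(c-1)S\le\sum_{t<T}r^{-2t}w_t^\top g_t\le O(1+\sqrt S)-S.$$
Thus $S=O(1)$ uniformly in $T$. It follows that $\|g_t\|=O(r^t)$ and $\|m_T\|=O(r^T)$. Let $r\downarrow r_\star$. ∎

### Proof of Theorem 8

**Upper bounds.** Take the scalar sequence $u_t=\rho\cos\omega t$ with $\omega/\pi$ irrational. By equidistribution and (3), Lemma 9 applies with
$$\Gamma=\frac{2\rho}\pi-\frac{(1-K(\omega))\rho^2}2.$$
The best $\rho$ gives $\Gamma=2/(\pi^2(1-K(\omega)))$. Letting $K(\omega)\to\mu$ and comparing with Theorem 7(a) gives the bound $\pi^2/8$.

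If $K(0)=\mu$, instead take $u_t=\pm1/(2(1-\mu))$, with the sign alternating in blocks of length $J$. Then $\Gamma=1/(4(1-\mu))-O(1/J)$, so the ratio tends to $1$.

For sharpness, consider an optimal planar sequence of length $T=T_2(R)$. We show that its progress is controlled by a sequence of signs. Implied constants below depend only on the learner.

**Step 1: bounds on the updates.** Equations (3), (4) and (8) give
$$0\le\sum_t\Big(\tfrac14+\|g_t\|-(1-\mu)\|g_t\|^2\Big),$$
so $\sum_t\|g_t\|^2=O(T)$. By (8), $\sum_tw_t^\top g_t\ge-O(T)$. Each term is at most $\frac14$, so $\sum_t|w_t^\top g_t|=O(T)$.

Define
$$X_t=\sum_{s<t\le s'<T}|h-h_{s'-s}|\,\|g_s\|\,\|g_{s'}\|.$$
Since $\sum_jj|h-h_j|<\infty$, we have $\sum_tX_t=O(T)$. Also $|(m_t-w_t)^\top g_t|\le X_t$, so $\sum_t|m_t^\top g_t|=O(T)$.

**Step 2: discarding time spent near the origin.** Call a time $t<T$ *central* if $\|m_t\|\le T^{1/4}$. If there are at most $\sqrt T$ central times, put $\tau=0$. Otherwise, choose among the last $\lceil\sqrt T\rceil$ of them a time $\tau$ with $X_\tau=O(\sqrt T)$.

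In either case, $\|m_\tau\|^2+X_\tau=O(\sqrt T)$, and $[\tau,T)$ contains $O(\sqrt T)$ central times. Let $g'$ be the restriction of $g$ to this interval. Summing (7) over it and using (3) and (4) gives

$$\frac{R^2}{2h}\le\frac T4+\sum_t\|g_t'\|-\langle g',(1-K)g'\rangle+O(\sqrt T). \tag{12}$$

**Step 3: reduction to signs.** Let $\nu_t$ be $m_t/\|m_t\|$ rotated by a right angle, or any unit vector if $m_t=0$. Put $\sigma_t=\operatorname{sign}(\nu_t^\top g_t)$ on $[\tau,T)$, and $\sigma_t=0$ elsewhere.

Because we are in the plane, at a noncentral time in this interval
$$\|g_t\|\le\sigma_t\nu_t^\top g_t+T^{-1/4}|m_t^\top g_t|,\qquad \|\nu_{t+1}-\nu_t\|\le2hT^{-1/4}\|g_t\|.$$
By Cauchy–Schwarz, the central times contribute $O(T^{3/4})$ to $\sum_t\|g'_t\|$. Step 1 therefore gives
$$\sum_t\|g'_t\|\le\sum_t\sigma_t\nu_t^\top g'_t+O(T^{3/4}),\qquad \sum_{\tau\le t<T}\|\nu_{t+1}-\nu_t\|=O(T^{3/4}).$$

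Let $H=1/(1-K)$. This function is positive and analytic, so its Fourier coefficients $H_j$ decay geometrically. Completing the square in $g'$ gives
$$\sum_t\sigma_t\nu_t^\top g'_t-\langle g',(1-K)g'\rangle\le\frac14\sum_{s,t}H_{t-s}\,\sigma_s\sigma_t\,\nu_s^\top\nu_t.$$
Since $|1-\nu_s^\top\nu_t|\le\|\nu_s-\nu_t\|$, replacing $\nu_s^\top\nu_t$ by $1$ changes the right side by at most $O(T^{3/4})\sum_j|jH_j|$. So (12) becomes

$$\frac{2R^2}h\le T+\langle\sigma,H\sigma\rangle+O(T^{3/4}). \tag{13}$$

**Step 4: the spectrum of a sign sequence.** For delayed extrapolation,
$$K(\omega)=\eta\big(\tfrac12+\cos\omega-\cos2\omega\big).$$
Its maximum $\mu=13\eta/8$ is attained only at $\pm\omega_\star$, where $\cos\omega_\star=\frac14$. The ratio $\omega_\star/\pi$ is irrational, because $2\cos\omega_\star=\frac12$ is not an algebraic integer.

Fix $\delta>0$. Averages of a continuous function along an irrational rotation converge uniformly. Hence there is an $N$, independent of $\eta$, with
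$$\frac1N\sum_{j<N}|\cos(j\omega_\star+\varphi)|\le\frac2\pi+\delta\quad\text{for all }\varphi.$$
Consequently, for every $t$,

$$\Big|\frac1N\sum_{j<N}\sigma_{t+j}e^{\pm ij\omega_\star}\Big|\le\frac2\pi+\delta. \tag{14}$$

Put $F(\omega)=|N^{-1}\sum_{j<N}e^{ij\omega}|^2$, so that $F(0)=1$. The function $(1-\mu)H$ is at most $1$. As $\mu\uparrow1$, it tends to zero uniformly outside any neighborhood of $\pm\omega_\star$. Thus, for all $\mu$ sufficiently close to $1$,
$$(1-\mu)H(\omega)\le F(\omega-\omega_\star)+F(\omega+\omega_\star)+\delta\quad\text{for all }\omega.$$

By Parseval's identity, each $F$ term contributes the sum over $t$ of the squared left side of (14). At most $T+N$ of these summands are nonzero, so
$$(1-\mu)\langle\sigma,H\sigma\rangle\le2(T+N)\big(\tfrac2\pi+\delta\big)^2+\delta T.$$

Multiply (13) by $1-\mu$. Its left side is then asymptotic to $T_3(R)$, by Theorem 7(a). Therefore
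$$\limsup_{R\to\infty}\frac{T_3(R)}{T_2(R)}\le(1-\mu)+2\big(\tfrac2\pi+\delta\big)^2+\delta.$$
Letting $\mu\uparrow1$ and then $\delta\downarrow0$ gives $8/\pi^2$, which matches the upper bound on $T_2/T_3$. ∎
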